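# The Exact Price of Causal Balancing for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced distribution makes the label uniform and independent of a latent covariate. Its Bayes classifier is known to be minimax optimal under two hypotheses, conditional independence and environment diversity. We remove both hypotheses and compare balancing with all measurable classifiers. For $m$ classes and any causal mechanism satisfying a mild regularity condition, the best worst-case cross entropy achievable by balancing is at most

$$\max_{0<t<1}\frac{\log\big(1+(m-1)\frac{\log t}{\log(1-t)}\big)}{\log(1/t)}$$

times the minimax risk. This factor is about $1.36$ for two classes, grows like $m/\log m$, and is optimal for every $m$. Under conditional independence, we also determine the optimal bound at every value of the minimax risk. The earlier minimax guarantee is the endpoint of this bound, because its diversity hypothesis forces random guessing to be minimax optimal.

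## 1 Introduction

A classifier that relies on color or background can fail when the association between that feature and the label changes. A common remedy is to resample the training data until the association disappears. The question is how well the resulting classifier performs in the worst environment.

Wang et al. (2023, Theorem 2.4) prove that it is minimax optimal, and Puli et al. (2022) proved an earlier version for regret. Both results require the label and the covariate to stay independent given the input. Both also require every classifier trained under a spurious correlation to be worse than chance in some environment, and both compare only Bayes classifiers of environments. Other work gives further sufficient conditions and examples of failure (Makar et al., 2022; Schrouff et al., 2024). To our knowledge, none determines how far balancing can be from minimax.

We determine this gap, and make four contributions. (1) We find the optimal approximation factor of balancing, against all classifiers and without either hypothesis. (2) Under conditional independence alone, we find the optimal bound as a function of the minimax risk, and recover the guarantee of Wang et al. as a special case. (3) We find the optimal factor for partial balancing, where each example is matched with only $a$ others. It depends on $a$ and not on the number of classes. (4) We show that exact optimality is false without diversity, even for disentangled mechanisms with Gaussian noise.

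## 2 Preliminaries

**Problem Setting.** The label $Y$ lies in $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. The covariate $Z$ and input $X$ lie in Borel sets $\mathcal Z\subseteq\mathbb R^n$ and $\mathcal X\subseteq\mathbb R^d$, each with a $\sigma$-finite reference measure. The causal mechanism is a jointly measurable conditional density $k(x|y,z)>0$ shared by all environments. This includes the *additive model* of Wang et al., in which $X=f(Y,Z)+\epsilon$ and the independent noise $\epsilon$ has a positive density. We assume neither additivity nor injectivity.

A law $P$ of $(Y,Z)$ determines a joint density and a Bayes classifier,

$$P(x,y)=\int k(x|y,z)\,P(y,dz),\qquad q_P(y|x)=\frac{P(x,y)}{\sum_jP(x,j)}.$$

A classifier is any measurable conditional distribution $q(y|x)$. Its risk is $L^P(q)=-\mathbb E_P\log q(Y|X)$, with natural logarithms. Let $\mathcal F$ be the family of laws of $(Y,Z)$ with a positive density. For a nonempty environment space $\mathcal E\subseteq\mathcal F$, the worst-case risk and the minimax risk are

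$$R(q)=\sup_{P\in\mathcal E}L^P(q),\qquad V=\inf_qR(q).$$

Positivity of $k$ gives $V>0$, and random guessing gives $V\le\log m$.

**Balanced Distribution.** Let $U$ be the uniform law on $\mathcal Y$.

**Definition 2.1.** A law is **balanced** if it equals $U\otimes\mu$ for some law $\mu$ of $Z$. The space $\mathcal E$ is **balance-closed** if it is convex and contains $U\otimes P_Z$ for each $P\in\mathcal E$.

The space $\mathcal E=\mathcal F$ of Wang et al. is balance-closed. So are its subfamily $\mathcal F_U$ with uniform labels, and the subfamilies of either with a fixed marginal of $Z$. The two hypotheses of their theorem read as follows.

- **(CI)** $Y\perp Z\mid X$ under the balanced laws in $\mathcal F$. Equivalently, $k(x|y,z)/\sum_jk(x|j,z)$ agrees almost everywhere with a function $q^B(y|x)$. This $q^B$ is then the Bayes classifier of every balanced law in $\mathcal F$.
- **(DIV)** $R(q_P)>\log m$ for every $P\in\mathcal E$ under which $Y$ and $Z$ are dependent.

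Condition (CI) is the form in which their disentanglement assumption enters their proof. In place of both hypotheses we use only regularity.

**Assumption 2.2.** The set $\mathcal Z$ is closed. For each $y$, the map $z\mapsto k(\cdot|y,z)$ is continuous into $L^1$, and for each $r$ we have $\int_{\|x\|\le r}k(x|y,z)\,dx\to0$ as $\|z\|\to\infty$.

This holds for every mechanism when $\mathcal Z$ is finite. In the additive model it holds for any noise density if $f$ is continuous and $\mathcal Z$ is compact. It also holds there for closed unbounded $\mathcal Z$ if $f$ is continuous and $\|f(y,z)\|\to\infty$ as $\|z\|\to\infty$.

For $a\ge1$, define

$$\sigma(t)=\frac{\log t}{\log(1-t)},\qquad c(a)=\max_{0<t<1}\frac{\log(1+a\sigma(t))}{\log(1/t)}.\tag{1}$$

Numerically, $c(1)\approx1.36$, $c(2)\approx1.71$, $c(5)\approx2.61$ and $c(9)\approx3.66$. As $a\to\infty$, $c(a)\sim a/\log a$. Our main result is the following. All proofs are in Appendix A.

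**Theorem 2.3.** *Let $\mathcal E$ be balance-closed.*

1. *Under Assumption 2.2,*
$$\inf_{B\ \mathrm{balanced}}R(q_B)\le c(m-1)\,V.$$
2. *Suppose that (CI) holds, or that all environments share the marginal of $Z$. Then every balanced $B\in\mathcal E$ satisfies $R(q_B)\le c(m-1)V$, without Assumption 2.2.*
3. *For every $m$, the constant is the smallest possible in part 1 and in both cases of part 2.*

Thus (CI) removes the need to choose the marginal of $Z$, but it does not improve the factor. Under (CI) we can also give the optimal bound at each value of $V$. For $v>0$, put

$$\Phi_a(v)=\max_{0<t<1}\ \min\Big\{1,\frac1{\sigma(t)},\frac v{\log(1/t)}\Big\}\log(1+a\sigma(t)).\tag{2}$$

**Theorem 2.4.** *If $\mathcal E=\mathcal F$ and (CI) holds, then*

$$R(q^B)\le\Phi_{m-1}(V)\le\min\{c(m-1)V,\ \log m\}.$$

*For every $v>0$, the supremum of $R(q^B)$ over mechanisms satisfying (CI) and $V\le v$ equals $\Phi_{m-1}(v)$.*

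We have $\Phi_{m-1}(v)<\log m$ exactly when $v<\log2$. So one bit of minimax risk is the threshold below which balancing has a guaranteed margin over chance, whatever the number of classes.

**Proposition 2.5.** *Let $\mathcal E=\mathcal F$, with $Z$ not almost surely constant. Then (DIV) implies $V=\log m$. Consequently, under (CI) and (DIV), $q^B$ is minimax optimal among all classifiers.*

This recovers the guarantee of Wang et al. with a larger class of competitors. It also shows that their hypotheses apply only when no classifier beats random guessing in the worst case. Theorems 2.3 and 2.4 apply at every value of $V$.

## 3 Method

The argument has two stages. An entropy inequality first bounds the risk, in any environment, of the classifier obtained by balancing that same environment. A fixed-point argument then finds one training distribution that works in all environments.

### 3.1 An Entropy Inequality for Mixtures

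For a nonnegative vector $A$, write $|A|=\sum_yA_y$. By Gibbs' inequality,

$$\mathcal H(A):=\sum_yA_y\log\frac{|A|}{A_y}=\min_q\sum_yA_y\log\frac1{q_y},\tag{3}$$

where $q$ ranges over probability vectors and terms with $A_y=0$ vanish.

**Lemma 3.1.** *Let $\alpha\ge1$ and $\beta>0$. Let $A,C\in\mathbb R_+^m$ be nonzero, and put $s=|C|/|A|$. If $\log(1+s)\le\mathcal H(\alpha,\beta s)$, then*

$$\sum_yA_y\log\frac{|A|+|C|}{A_y+C_y}\le\mathcal H(\alpha A+\beta C).$$

In our application, $A$ is the label mass of the original examples at an input $x$, and $C$ is the mass added by balancing. The hypothesis is the special case of the conclusion in which $A$ and $C$ sit on two different labels. The lemma therefore reduces the problem to a scalar inequality, which the next lemma supplies.

**Lemma 3.2.** *For $a\ge1$ and $v>0$, there are $\alpha,\beta,\gamma,\kappa\ge0$ with $\gamma+a\kappa+(\alpha+a\beta)v=\Phi_a(v)$ and*

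$$\log(1+s)\le\gamma+\kappa s+\alpha\log\frac1t+\beta s\log\frac1{1-t}\qquad(s\ge0,\ 0<t<1).\tag{4}$$

*For sufficiently small $v$, one can take $\gamma=\kappa=0$, $\alpha+a\beta=c(a)$ and $0<\beta<1\le\alpha$.*

### 3.2 Full and Partial Balancing

The mini-batch sampler of Wang et al. draws an anchor example and adds $a$ matched examples with other labels. If the anchor has law $P$ and the matches on $Z$ are exact, the resulting law is

$$M_aP=\frac{P+a\widetilde P}{a+1},\qquad \widetilde P(y,dz)=\frac1{m-1}\sum_{j\ne y}P(j,dz).$$

This is the semi-balanced distribution of their Theorem 3.7. It lies on the segment from $M_0P=P$ to $M_{m-1}P=U\otimes P_Z$, so $M_a$ maps a balance-closed space into itself.

**Theorem 3.3.** *Let $\mathcal E$ be balance-closed and $1\le a\le m-1$.*

1. *Every $P\in\mathcal E$ satisfies $L^P(q_{M_aP})\le c(a)V$.*
2. *Under Assumption 2.2, for every $\delta>0$ there is a law $Q$ with $R(q_{M_aQ})\le c(a)V+\delta$. It can be chosen to dominate a positive multiple of any given $P_0\in\mathcal E$.*
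3. *If $\mathcal E$ is $\mathcal F$ or $\mathcal F_U$, then $\inf_{Q\in\mathcal E}R(q_{M_aQ})\le(a+1)V$ without Assumption 2.2. This part also holds for $a=0$.*

Part 3 adapts the maximum entropy argument of Grünwald and Dawid (2004). The optimal constant in parts 1 and 2 comes from Lemma 3.1.

## 4 Examples

**Additive noise.** The constant $c(a)$ is optimal within the model of Wang et al.

**Proposition 4.1.** *Let $\mathcal E=\mathcal F$, $1\le a\le m-1$ and $c'<c(a)$. There is an additive model with injective $f$, satisfying (CI) and Assumption 2.2, in which $\inf_QR(q_{M_aQ})>c'V$. The infimum is over all laws $Q$.*

**Pure correlation shift.** The gap persists when only the dependence between $Y$ and $Z$ varies. Tuning the label marginal of the training distribution does not remove it.

**Proposition 4.2.** *Let $0<t<1$, $0<w\le\min\{1,1/\sigma(t)\}$ and $\delta>0$. There is a mechanism on finite spaces satisfying (CI) with the following property. If $\mathcal E$ contains all laws in $\mathcal F$ whose two marginals are uniform, then every law $P$ with $Y\perp Z$ satisfies*

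$$R(q_P)\ge w\log(1+(m-1)\sigma(t))-\delta,\qquad\text{while}\qquad V\le w\log(1/t)+\delta.$$

**Gaussian noise.** The gap remains polynomial for the noise model used in the experiments of Wang et al.

**Proposition 4.3.** *For $\mathcal E=\mathcal F$, there are additive models with standard Gaussian noise and injective $f$, satisfying (CI), in which $R(q^B)/V=\Omega\big(m^{9/16}/(\log m)^{3/2}\big)$.*

**The marginal of $Z$ must be chosen.** Part 1 of Theorem 2.3 cannot hold for every balanced law. Take $m=2$, $\mathcal Z=\{0,2\Delta\}$, $\mathcal E=\mathcal F$ and $X=Z+(Y-1)\Delta+\epsilon$, with $\epsilon$ standard Gaussian. As $\mu$ concentrates at $0$, the loss of $q_{U\otimes\mu}$ on label $1$ tends to $\log(1+e^{\Delta x-\Delta^2/2})$. Its mean given $(Y,Z)=(1,2\Delta)$ is at least $3\Delta^2/2$. By Fatou's lemma, $\liminf R(q_{U\otimes\mu})\ge3\Delta^2/2$, whereas $V\le\log2$.

## 5 Related Work

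The closest results are those of Puli et al. (2022) and Wang et al. (2023), from which we take the balanced distribution and the matching scheme. Puli et al. also show that balancing can be worse than chance without (CI), and they respond by restricting the representation. Veitch et al. (2021), Makar et al. (2022) and Schrouff et al. (2024) obtain invariance or optimality from structural conditions on the input. Our main bound imposes no such condition.

A second line of work optimizes the training weights. Suitable weights solve group distributionally robust optimization in convex problems (Sagawa et al., 2020) and in function space (Thudi and Maddison, 2024), in line with the duality of Grünwald and Dawid (2004). Those weights may make $Y$ and $Z$ dependent, and our theorem measures the cost of requiring balance. Holstege et al. (2024) tune importance weights, and Pan et al. (2026) compare balanced and imbalanced allocations in a Gaussian feature model.

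Our question has an analogue in information theory, where Shulman and Feder (2004) bound the fraction of channel capacity achieved by a uniform input. Their criterion is mutual information under that input. Ours is the loss of a fixed posterior after the input distribution changes.

## 6 Conclusion

Balancing has a worst-case guarantee against all classifiers that needs neither conditional independence nor diversity. The optimal factor is $c(m-1)$ for full balancing and $c(a)$ for $a$ matches. Under conditional independence, $\Phi_{m-1}$ gives the optimal guarantee at every value of the minimax risk.

## A Proofs

Apart from the elementary facts in A.1.1, Sections A.2–A.4 do not use Section A.1.

### A.1 Balanced Distribution

#### A.1.1 Properties of $c$ and $\Phi$

The function $\sigma$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, with $\sigma(1/2)=1$. Let $r(t)$ be the ratio in (1), and put $\xi=1-t$. Since $r(t)\le a/\log(1/\xi)$, it tends to $0$ as $t\to1$. As $t\to0$ we have $\sigma(t)\sim t^{-1}\log(1/t)$, so $r(t)$ tends to $1$ from above. Hence the maximum in (1) is attained and exceeds $1$.

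For the asymptotics in $a$, consider three ranges.

- If $\xi\le(\log a)^2/a$, then $r(t)\le a/\log(1/\xi)\le(1+o(1))a/\log a$.
- If $(\log a)^2/a\le\xi\le1/2$, then $\sigma(t)\le1$, so $r(t)\le\log(1+a)/\xi\le(1+o(1))a/\log a$.
- If $t\le1/2$, then $\sigma(t)\le t^{-2}$, so $r(t)\le2+\log_2(1+a)$.

The choice $\xi=1/a$ gives $r(t)\sim a/\log a$. Thus $c(a)\sim a/\log a$.

The objective in (2) is continuous and vanishes at both ends, so its maximum is attained. The third term of the minimum gives $\Phi_a(v)\le c(a)v$. The function $\min\{1,1/\sigma\}\log(1+a\sigma)$ has its unique maximum at $\sigma=1$. Therefore $\Phi_a(v)\le\log(1+a)$, with equality exactly when $v\ge\log2$.

#### A.1.2 Proof for Theorem 2.3

Part 1 is Theorem 3.3(2) with $a=m-1$. Under either hypothesis of part 2, $q_{M_{m-1}P}=q_B$ almost everywhere for every $P\in\mathcal E$, so Theorem 3.3(1) applies.

For part 3, Proposition 4.1 covers part 1 and the case (CI). Proposition 4.2 covers a fixed marginal of $Z$, on taking $t$ to be a maximizer in (1) and letting $\delta\to0$. ∎

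#### A.1.3 Proof for Theorem 2.4

Take the coefficients of Lemma 3.2 for $a=m-1$ and $v=V$. Fix $P\in\mathcal F$ and a label $y$. Let $\nu$ be the law of $Z$ given $Y=y$ under $P$, and set

$$p_j(x)=\int k(x|j,z)\,\nu(dz),\qquad r=\sum_{j\ne y}p_j.$$

By (CI), $q^B(y|x)=p_y(x)/(p_y(x)+r(x))$.

Let $q$ be any classifier with $R(q)<\infty$. The law $\pi\otimes\nu$ belongs to $\mathcal F$ for every positive probability vector $\pi$. Letting $\pi$ concentrate on $j$ gives $\int p_j\log(1/q(j|x))\,dx\le R(q)$ for each $j$. Since $1-q(y|x)\ge q(j|x)$ for $j\ne y$, it follows that

$$\int r\log\frac1{1-q(y|x)}\,dx\le aR(q).$$

Apply (4) with $s=r(x)/p_y(x)$ and $t=q(y|x)$, multiply by $p_y(x)$, and integrate. Using $\int r=a$, we get

$$\mathbb E_P[-\log q^B(Y|X)\mid Y=y]\le\gamma+a\kappa+(\alpha+a\beta)R(q).$$

The infimum of the right side over $q$ is $\Phi_a(V)$. Averaging over $y$ and taking the supremum over $P$ proves the first inequality. The second is in A.1.1.

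Since $\Phi_a$ is nondecreasing, the supremum in the theorem is at most $\Phi_a(v)$. For the converse, apply Proposition 4.2 with $t$ a maximizer in (2) and $w$ slightly smaller than the minimum appearing there. For small $\delta$ we have $V\le v$, and $R(q^B)$ comes arbitrarily close to $\Phi_a(v)$. ∎

#### A.1.4 Proof for Proposition 2.5

Suppose $V<\log m$. Theorem 3.3(3) with $a=0$ gives $Q\in\mathcal F$ with $R(q_Q)<\log m$. If $Y$ and $Z$ are dependent under $Q$, then (DIV) fails.

Otherwise choose functions $g(y)$ and $h(z)$ with values in $[-1,1]$, each with mean zero and positive variance under $Q$. For $0<\tau<1$, the law $Q'=(1+\tau gh)Q$ belongs to $\mathcal F$ and makes $Y$ and $Z$ dependent. It satisfies $q_{Q'}\ge\frac{1-\tau}{1+\tau}q_Q$. So $R(q_{Q'})<\log m$ for small $\tau$, and (DIV) again fails.

Thus (DIV) gives $V=\log m$. Under (CI), Theorem 2.4 then gives $R(q^B)\le\log m=V$. ∎

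### A.2 An Entropy Inequality for Mixtures

#### A.2.1 Proof for Lemma 3.1

**Step I. Reduction to one coordinate.** By homogeneity, assume $A=p$ and $C=sr$ for probability vectors $p$ and $r$. Let $\phi(u)=-u\log u$, and define

$$\eta=\frac\alpha{\alpha+\beta s},\qquad\lambda=\frac{\phi(1-\eta)}\eta,\qquad\theta_0=\eta e^{-\lambda}.$$

With $\theta=1/(1+s)$, the claim becomes

$$-\sum_yp_y\log(\theta p_y+(1-\theta)r_y)\le\frac\alpha\eta\sum_y\phi(\eta p_y+(1-\eta)r_y).\tag{5}$$

Since $\mathcal H(\alpha,\beta s)=\alpha\log(1/\theta_0)$, the hypothesis says that $\theta\ge\theta_0^\alpha$. As a function of $\theta\in(0,1]$, the left side of (5) is convex and is minimized at $1$, so it is nonincreasing. It therefore suffices to prove (5) for $\theta=\theta_0^\alpha$. On $[0,1]^2$ define

$$D(u,v)=\frac\alpha\eta\phi(\eta u+(1-\eta)v)+u\log(\theta u+(1-\theta)v)+\alpha\lambda(u-v),$$

with $D(0,0)=0$. The linear terms cancel in $\sum_yD(p_y,r_y)$, so (5) follows once we show $D\ge0$. For $0<\tau\le1$,

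$$D(\tau u,\tau v)=\tau D(u,v)+\phi(\tau)\Big[\frac\alpha\eta(\eta u+(1-\eta)v)-u\Big]\ge\tau D(u,v),$$

because $\alpha\ge1$. Hence only the edges $u=1$ and $v=1$ need checking.

**Step II. The edge $u=1$.** The function $D(1,\cdot)$ is concave. We have $D(1,1)=0$ and $D(1,0)=\alpha\log(1/\theta_0)+\log\theta=0$. So it is nonnegative.

**Step III. The edge $v=1$.** The function

$$b(u)=\eta^{-1}\phi(1-\eta+\eta u)-\lambda(1-u)$$

is concave and vanishes at $0$ and $1$, so $b\ge0$. Since $\alpha\ge1$ and $\theta\le\theta_0$,

$$D(u,1)=\alpha b(u)+u\log(1-\theta(1-u))\ge b(u)+u\log(1-\theta_0(1-u))=:g(u).$$

Here $g(0)=g(1)=0$ and $g'(1)=\lambda+\theta_0-1$.

We claim that $g'(1)\le0$. Write $1-\eta=e^{-2\omega}$ with $\omega>0$. Then $\lambda=e^{-\omega}\omega/\sinh\omega\le e^{-\omega}$, and therefore

$$\eta\le1-\lambda^2\le(1-\lambda)e^\lambda.$$

This says $\theta_0\le1-\lambda$, as claimed.

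With $\ell=(1-\eta)/\eta$ and $s_0=(1-\theta_0)/\theta_0$,

$$g''(u)=-\frac1{u+\ell}+\frac{u+2s_0}{(u+s_0)^2}=\frac{\ell u+2\ell s_0-s_0^2}{(u+\ell)(u+s_0)^2}.$$

The numerator increases with $u$. So for some $u_0\in[0,1]$, $g$ is concave on $[0,u_0]$ and convex on $[u_0,1]$. On the second interval, $g(u)\ge g'(1)(u-1)\ge0$. On the first, $g\ge0$ by concavity and the signs at the endpoints. ∎

#### A.2.2 Proof for Lemma 3.2

**Step I. An equivalent program.** Maximize $w\log(1+s)$ over $w,s>0$ and $0<t<1$, subject to

$$w\le1,\qquad ws\le a,\qquad w\log\frac1t\le v,\qquad ws\log\frac1{1-t}\le av.\tag{6}$$

Each $t$ in (2) gives a feasible point with the same objective, by taking $s=a\sigma(t)$ and $w$ equal to the minimum in (2).

Conversely, given a feasible point, choose $t'$ with $s=a\sigma(t')$. Then $w\log(1/t')\le v$, by the third constraint if $t'\ge t$ and by the fourth if $t'\le t$. Also $w\le\min\{1,1/\sigma(t')\}$. So the program has value $\Phi_a(v)$, attained at some $(w_*,s_*,t_*)$.

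**Step II. Multipliers.** Each left side in (6) has a positive derivative in $w$, so the Mangasarian–Fromovitz constraint qualification holds. The Karush–Kuhn–Tucker conditions give multipliers $\gamma,\kappa,\alpha,\beta\ge0$ for the four constraints, in that order. The Lagrangian is

$$w\Big[\log(1+s)-\gamma-\kappa s-\alpha\log\frac1t-\beta s\log\frac1{1-t}\Big]+\gamma+a\kappa+(\alpha+a\beta)v.$$

By stationarity, the bracket and both its partial derivatives vanish at $(s_*,t_*)$. Complementary slackness then gives $\Phi_a(v)=\gamma+a\kappa+(\alpha+a\beta)v$.

The derivative in $t$ gives $\alpha/t_*=\beta s_*/(1-t_*)$, so $\alpha$ and $\beta$ are both zero or both positive. If both are zero, (4) is the tangent line bound for $\log(1+s)$ at $s_*$. Otherwise $t_*=\alpha/(\alpha+\beta s_*)$, and

$$G(s)=\gamma+\kappa s+\mathcal H(\alpha,\beta s)-\log(1+s)$$

satisfies $G(s_*)=G'(s_*)=0$. By (3), it remains to prove $G\ge0$.

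**Step III. The double zero is a global minimum.** We have

$$G''(s)=\frac1{(1+s)^2}-\frac{\alpha\beta}{s(\alpha+\beta s)}.$$

This has the sign of $N(s)=s(\alpha+\beta s)-\alpha\beta(1+s)^2$. The polynomial $N$ has degree at most two, its coefficient of $s^2$ is $\beta(1-\alpha)$, and $N(0)<0$. Hence $I=\{s>0:N(s)\ge0\}$ is a closed interval, possibly empty or unbounded.

If $I$ missed $(0,s_*]$, strict concavity would give $G(0)<G(s_*)-s_*G'(s_*)=0$, contradicting $G(0)=\gamma$. So $I$ has endpoints $s_1\le s_*$ and $s_2\le\infty$.

If $s_2<\infty$, then $\alpha>1$, and $G(s)\to\infty$ because $\mathcal H(\alpha,\beta s)=\alpha\log s+O(1)$. Since $G$ is concave on $[s_2,\infty)$, this forces $G'>0$ there. In all cases, therefore, $s_*\in I$. Convexity gives $G\ge0$ on $I$. Concavity extends this to $[0,s_1]$, and monotonicity extends it beyond $s_2$.

**Step IV. Small $v$.** Let $t_*$ maximize (1), and put $s_*=a\sigma(t_*)$ and $w_*=v/\log(1/t_*)$. For small $v$, this point is feasible and the first two constraints are slack. Its value is $c(a)v\ge\Phi_a(v)$, so it is optimal. Its multipliers therefore satisfy $\gamma=\kappa=0$ and $\alpha+a\beta=c(a)$, with $\alpha,\beta>0$.

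Letting $s\to\infty$ in $G\ge0$ gives $\alpha\ge1$. If $\beta\ge1$, then $\mathcal H(\alpha,\beta s_*)\ge\mathcal H(1,s_*)>\log(1+s_*)$, contradicting $G(s_*)=0$. ∎

### A.3 Full and Partial Balancing

#### A.3.1 Proof for Theorem 3.3

**Part 1.** Take $\alpha,\beta$ from the last sentence of Lemma 3.2. By (3) and (4), $\log(1+s)\le\mathcal H(\alpha,\beta s)$ for every $s>0$.

For almost every $x$, apply Lemma 3.1 with $A_y=P(x,y)$ and $C_y=a\widetilde P(x,y)$. Note that $A_y+C_y=(a+1)M_aP(x,y)$. Together with (3), this gives, for every classifier $q$,

$$\sum_yP(x,y)\log\frac1{q_{M_aP}(y|x)}\le\sum_y\big[(\alpha-\beta)P(x,y)+(a+1)\beta\,M_aP(x,y)\big]\log\frac1{q(y|x)}.$$

The two coefficients are positive and sum to $c(a)$. Since $P$ and $M_aP$ both lie in $\mathcal E$, integration yields

$$L^P(q_{M_aP})\le(\alpha-\beta)L^P(q)+(a+1)\beta L^{M_aP}(q)\le c(a)R(q).$$

Take the infimum over $q$.

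**Part 2.** We follow the argument behind the minimax inequality of Fan (1972). Let $\mathcal S$ be the set of sub-probability measures on $\mathcal Y\times\mathcal Z$. It is compact and metrizable in the vague topology. Fix $0<\zeta<1$. For $\pi\in\mathcal S$, let $Q_\pi$ be the normalization of $\zeta P_0+(1-\zeta)\pi$, and write $q^\pi=q_{M_aQ_\pi}$. For $P\in\mathcal E$, set

$$\mathcal S_P=\{\pi\in\mathcal S:L^P(q^\pi)\le c(a)V/(1-\zeta)\}.$$

*Each $\mathcal S_P$ is closed.* Let $\pi_l\to\pi$ vaguely, and restrict $x$ to a ball. By Assumption 2.2, $z\mapsto k(\cdot|y,z)$ is then a continuous $L^1$-valued map that vanishes at infinity. By a partition of unity, it is a uniform limit of finite sums $\sum_ih_i(z)u_i$, with $h_i$ continuous of compact support and $u_i\in L^1$. Therefore

$$\int k(\cdot|y,z)\,\pi_l(j,dz)\to\int k(\cdot|y,z)\,\pi(j,dz)$$

in $L^1$ on every ball, for all $y$ and $j$. Along a subsequence the convergence holds almost everywhere. The term $\zeta P_0$ keeps all limiting densities positive, so $q^{\pi_l}\to q^\pi$ almost everywhere along that subsequence. Fatou's lemma proves closedness.

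*Finitely many of the sets intersect.* We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed subsets $T_1,\dots,T_N$ of the probability simplex in $\mathbb R^N$ have a common point if every $\lambda$ in the simplex lies in some $T_i$ with $\lambda_i>0$.

Given $P_1,\dots,P_N\in\mathcal E$, put $\pi_\lambda=\sum_i\lambda_iP_i$ and $T_i=\{\lambda:\pi_\lambda\in\mathcal S_{P_i}\}$. These sets are closed. By convexity $Q_{\pi_\lambda}\in\mathcal E$, so part 1 and nonnegativity of the loss give

$$(1-\zeta)\sum_i\lambda_iL^{P_i}(q^{\pi_\lambda})\le L^{Q_{\pi_\lambda}}(q^{\pi_\lambda})\le c(a)V.$$

Hence $\lambda\in T_i$ for some $i$ with $\lambda_i>0$, and the lemma applies.

By compactness, some $\pi$ lies in every $\mathcal S_P$. Then $R(q_{M_aQ_\pi})\le c(a)V/(1-\zeta)$ and $Q_\pi\ge\zeta P_0$. Choose $\zeta$ small.

**Part 3.** Fix $P_0\in\mathcal E$ and $0<\zeta<1$. The set $\mathcal K=\{P\in\mathcal E:P\ge\zeta P_0\}$ is convex and complete in $L^1$. Define

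$$J(P)=\inf_qL^{M_aP}(q)=L^{M_aP}(q_{M_aP})\in[0,V].$$

The infimum is unchanged if $q$ is required to be bounded away from zero. So $J$ is an infimum of continuous functions and is upper semicontinuous.

Ekeland's principle (1974) applies to any bounded upper semicontinuous function on a complete metric space. It gives $Q\in\mathcal K$ such that $J(P)\le J(Q)+\zeta\|P-Q\|_1$ for all $P\in\mathcal K$. For $P\in\mathcal K$ and $Q_\tau=(1-\tau)Q+\tau P$, we obtain

$$(1-\tau)J(Q)+\tau L^{M_aP}(q_{M_aQ_\tau})\le J(Q_\tau)\le J(Q)+2\zeta\tau.$$

Rearrange, divide by $\tau$, and let $\tau\to0$. Fatou's lemma gives $L^{M_aP}(q_{M_aQ})\le V+2\zeta$.

For any $P'\in\mathcal E$, take $P=\zeta P_0+(1-\zeta)P'$. Then $M_aP\ge\frac{1-\zeta}{a+1}P'$, so

$$R(q_{M_aQ})\le\frac{(a+1)(V+2\zeta)}{1-\zeta}.$$

Let $\zeta\to0$. ∎

### A.4 Examples

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Put $u_1=0$ and $u_j=e_j$ for $j\ge2$.

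#### A.4.1 Proof for Proposition 4.1

**Step I. A bound for every anchor law.** Let $\mathcal Z=\mathbb R^n$ and

$$X=(X',X'')=(u_Y+\epsilon',\,Z+\epsilon'').$$

The two noises are independent, $\epsilon''$ is standard Gaussian, and $\epsilon'$ has a positive density $g$ chosen below. Injectivity, (CI) and Assumption 2.2 all hold.

Put $\rho=a/(m-1)$. For any law $Q$,

$$(a+1)M_aQ(y,dz)=\rho\,Q_Z(dz)+(1-\rho)\,Q(y,dz).$$

Hence $M_aQ(j,dz)\ge\rho\,M_aQ(1,dz)$ for all $j$. Using test environments whose label concentrates on $1$, we get

$$R(q_{M_aQ})\ge\int g(x')\log\Big(1+\rho\sum_{j\ge2}\frac{g(x'-e_j)}{g(x')}\Big)dx'.\tag{7}$$

**Step II. The noise.** Let $t$ maximize (1), write $\sigma=\sigma(t)$, and choose $w>0$ with $w+(m-1)w\sigma\le1$. Define a random lattice point $\xi$ by

$$\Pr(\xi=je_1)=\frac w{m-1},\qquad\Pr(\xi=je_1-e_j)=w\sigma\qquad(j=2,\dots,m),$$

with the remaining mass at $e_1$. Let $g_0$ be the density of $\xi$ plus an independent uniform point of $[0,1)^m$.

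Under $g_0$, the unit cube containing $X'$ has corner $u_Y+\xi$, whose first coordinate equals that of $\xi$. The equation $u_y=u_{y'}-e_j$ with $j\ge2$ forces $(y,y')=(1,j)$. So the only cubes reached by two labels have corners $je_1$ with $j\ge2$. On such a cube, label $1$ has mass $w/(m-1)$ and label $j$ has mass $w\sigma$. The integral in (7), taken for $g_0$ over its support, is therefore $w\log(1+a\sigma)$.

Let $q_0$ give probabilities $t$ and $1-t$ to labels $1$ and $j$ on that cube. Let it be certain on cubes reached by one label, and uniform elsewhere. Its risk given label $1$ is $w\log(1/t)$. Its risk given label $j$ is $w\sigma\log(1/(1-t))$, which is the same number.

**Step III. Positivity.** Let $g$ be the mixture of $g_0$ and a standard Gaussian density with weights $1-\tau$ and $\tau$. The classifier $(1-\tau)q_0+\tau/m$ shows that

$$V\le w\log(1/t)-\log(1-\tau)+\tau\log(m/\tau).$$

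By Fatou's lemma, the right side of (7) has lower limit at least $w\log(1+a\sigma)$ as $\tau\to0$. This bound does not depend on $Q$, and the ratio of the two limits is $c(a)$. ∎

#### A.4.2 Proof for Proposition 4.2

Write $\sigma=\sigma(t)$. Let $\mathcal Z=\mathcal Y$ and $X=(S,X')$, where $S\in\mathcal Y$ and $X'\in\{0,1\}\times\mathcal Y$. Let $S=Z$ with probability $1-\tau$, and let $S$ be uniform otherwise. Given $(Y,S)$, draw $X'$ uniformly with probability $\tau$. Otherwise draw it as follows.

- If $Y=S$, each symbol $(1,j)$ with $j\ne S$ has probability $w/(m-1)$, and $(0,Y)$ has the rest.
- If $Y\ne S$, the symbol $(1,Y)$ has probability $w\sigma$, and $(0,Y)$ has the rest.

The mechanism is positive. It depends on $z$ only through a factor that does not involve $y$, so (CI) holds.

Let $q_0$ be certain of $j$ at $X'=(0,j)$. At $X'=(1,j)$ with $j\ne S$, let it give probability $t$ to $S$ and $1-t$ to $j$. Let it be uniform elsewhere. Given any $(Y,S)$, and given that $X'$ was not drawn uniformly, its risk is $w\log(1/t)$. Smoothing as in Step III above gives $V\le w\log(1/t)+o(1)$ as $\tau\to0$.

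Now let $P=\pi\otimes\mu$. If some $\pi_y=0$, then $R(q_P)=\infty$. Otherwise put

$$b=\frac{(1-\tau)w}{m-1}+\frac\tau{2m},\qquad b'=(1-\tau)w\sigma+\frac\tau{2m}.$$

At $S=y$ and $X'=(1,j)$ with $j\ne y$, we have $1/q_P(y|x)\ge1+\pi_jb'/(\pi_yb)$.

Consider the law under which $Z=Y$ is uniform. Its nontrivial mixtures with $U\otimes U$ lie in $\mathcal E$, so the risk under this law is a lower bound for $R(q_P)$. Therefore

$$R(q_P)\ge\frac{(1-\tau)b}m\sum_y\sum_{j\ne y}\log\Big(1+\frac{\pi_jb'}{\pi_yb}\Big)\ge(1-\tau)(m-1)\,b\log\Big(1+\frac{b'}b\Big).$$

The last step pairs $(y,j)$ with $(j,y)$ and uses $(1+sr)(1+s/r)\ge(1+s)^2$. The bound does not depend on $P$, and it tends to $w\log(1+(m-1)\sigma)$ as $\tau\to0$. ∎

#### A.4.3 Proof for Proposition 4.3

Let $a=m-1\ge2$, $\Delta^2=8\log a$ and $f(y,z)=(\Delta u_y,z)$. Then $f$ is injective and (CI) holds.

Given $Y=1$, we have $q^B(1|X)\le1/2$ whenever $\epsilon_j>\Delta/2$ for some $2\le j\le m$. These $a$ events are independent, and each has probability asymptotic to $1/(a\sqrt{4\pi\log a})$. Thus $R(q^B)=\Omega((\log m)^{-1/2})$.

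Let $\hat y(x)=j$ if $j$ is the only index in $\{2,\dots,m\}$ with $x_j>5\Delta/8$, and let $\hat y(x)=1$ otherwise. Given any $(Y,Z)$, its error probability is at most

$$a\,e^{-25\Delta^2/128}+e^{-9\Delta^2/128}=2a^{-9/16}.$$

The classifier $q(y|x)=(1-1/m)\mathbf 1\{y=\hat y(x)\}+1/m^2$ therefore gives

$$V\le\log\frac m{m-1}+4a^{-9/16}\log m.$$

Dividing the two bounds proves the claim. ∎

## B Discussions and Limitations

The results concern population risk and exact matching on $Z$. They do not address the identification or estimation of $Z$.

Outside the two cases of Theorem 2.3(2), the marginal of $Z$ comes from a fixed-point argument. It may have a singular component, and we give no efficient algorithm for finding it. For $\mathcal E=\mathcal F$ and mechanisms satisfying neither (CI) nor Assumption 2.2, we prove the factor $m$ and do not know whether $c(m-1)$ still holds.

The constant $c(a)$ is optimal within the additive model, while the whole curve $\Phi_{m-1}$ is shown to be optimal only over general mechanisms. The optimal factor for Gaussian noise remains open, between the order in Proposition 4.3 and $m/\log m$.
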